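# The hyper Dirichlet process in continuous time: a phase transition for the discrete approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q$ be the law of a stationary reversible Markov process on a compact metric space, with a diffuse marginal. We observe the process at time step $\delta$ through a partition into cells of equal mass $h$, and center a hyper Dirichlet law at the resulting Markov chain. We study the limit of this law as both meshes vanish, assuming that its mean converges to $Q$.

If two independent paths never meet, the limit is the Dirichlet process on path space. Suppose instead that the functions of unit Dirichlet norm are uniformly bounded and equicontinuous, as for Brownian motion on the circle. Then the limit is the Dirichlet process if and only if $h/\delta\to0$. When $h/\delta\to c\in(0,\infty)$ we obtain a new family of hyper Markov laws with Dirichlet marginals, which are not generated by flows of kernels. We also find the limit for $h/\delta\to\infty$ in two cases: reflecting diffusions on an interval, and symmetric Lévy processes on the circle that hit points. In the second case it is given by the sticky flow of Le Jan and Raimond. This yields a complete classification of the limits for symmetric Lévy processes on tori.

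MSC: 60G57; 60F17; 60J46; 62F15.
Keywords: hyper Dirichlet laws; Dirichlet processes; Markov distributions; Mosco convergence; sticky flows.

## 1 Introduction

The hyper Dirichlet law of Dawid and Lauritzen [7] is the standard conjugate prior for a decomposable model of a contingency table. Asci, Nappo and Piccioni [2] carried it over to continuous sample spaces, for the path with three vertices. They found that, if the middle marginal is diffuse, the hyper Markov combination of two Dirichlet processes is simply a Dirichlet process. Under a continuity assumption, they also proved that hyper Dirichlet laws on finer and finer partitions converge to it. Heinz [12] extended the construction to other decomposable graphs.

In these papers the graph is fixed. When the data are trajectories, however, the graph is itself a discretization, since its vertices are the observation times. It is then natural to ask whether the theorem of [2] survives when the graph is refined together with the sample space, and what replaces the Dirichlet process if it does not.

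We answer this question for a stationary reversible Markov law $Q$ on a compact state space, with cells of equal mass $h$ and time step $\delta$. We always assume that the prior means converge to $Q$. If independent paths never meet, the Dirichlet process is the only possible limit (Theorem 3). Under an equicontinuity condition, which covers Brownian motion on the circle and reflecting diffusions on an interval, the limit is governed by
$$c=\lim h/\delta ,$$
the ratio between the number of vertices per unit of time and the number of levels of each variable. The Dirichlet process is obtained exactly when $c=0$ (Corollary 9).

Our main result is the convergence for $0<c<\infty$ (Theorem 8). In the limit the atoms of the random distribution split and merge. The limit is hyper Markov, and its marginal at each time is a Dirichlet process, but it is not a Dirichlet process on path space. We compute the law of the mass of a size-biased atom. It follows that, for prior precision $\alpha$, the expected number of distinct paths on $[0,t]$ in a sample of size $N$ is
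$$\exp\big\{(2+o(1))\sqrt{c\alpha t\log N}\big\},$$
whereas for the Dirichlet process it is asymptotic to $\alpha\log N$. For $c=\infty$ we identify the limit in two classes of examples (Theorem 12), but not under the equicontinuity condition alone.

The closest earlier work concerns this last regime. Le Jan and Raimond [16] constructed sticky flows of kernels on the circle, having the Dirichlet process as invariant law. Le Jan and Lemaire [15] introduced flows of Dirichlet matrices, which in the stationary case are the hyper Dirichlet laws on a path. They proved, by means of Dirichlet forms and for general initial measures, that a nearest neighbor model converges to the Brownian sticky flow. In that model $\delta$ is of order $h^2$, so that $c=\infty$. Howitt and Warren [13] constructed a much larger class of sticky Brownian flows. Our limits with $c<\infty$ lie outside these theories, because they do not come from any flow of kernels (Proposition 16).

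Two other relatives should be mentioned. Bertoin [3] studied fragmentation and coalescence with a reversible Poisson–Dirichlet law, without spatial motion. Dello Schiavo [8] studied systems of moving atoms that keep their masses. To our knowledge neither the laws with $0<c<\infty$ nor the transition through them has been described before.

The proofs start from an exact formula. A sample from the hyper Dirichlet law evolves as a sample from the Dirichlet process, interrupted at each step by an orthogonal projection. We then prove Mosco convergence [17] of the associated forms. The projections leave behind an additional term, much as small holes do in the homogenization problem of Cioranescu and Murat [6].

Section 2 contains the construction and the case without collisions. Section 3 treats $c<\infty$, and Section 4 treats $c=\infty$. In Section 5 we study the limit laws and state the classification for Lévy processes.

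## 2 Hyper Dirichlet laws on a path and their samples

Let $S$ be a compact metric space and $\lambda$ a diffuse probability on $S$ with full support. Let $\Omega$ be the space of càdlàg paths $[0,\infty)\to S$, with the Skorokhod topology. We fix $\alpha>0$ and the law $Q$ on $\Omega$ of a stationary Markov process with marginal $\lambda$, whose transition operators $P_t$ are self-adjoint on $L^2(\lambda)$. By stationarity $Q$ has no fixed discontinuities. As in [2], $Di$ denotes a Dirichlet law and $DI$ the law of a Dirichlet process [10].

For each $n$ we are given a time step $\delta_n$ and a finite Borel partition $\{C_j\}$ of $S$. All its cells have mass $h_n$ and diameter at most $\varepsilon_n$. We suppose that $\delta_n,\varepsilon_n\to0$, so that $h_n\to0$, and we often omit the index $n$. We choose points $s_j\in C_j$ and write $C(y)$ for the cell containing $y$.

The table
$$\varphi(i,j)=\alpha\,Q(\omega_0\in C_i,\ \omega_\delta\in C_j)$$
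is symmetric, with row sums $\alpha h$. Take independent random vectors
$$\mu\sim Di(\alpha h,\dots,\alpha h),\qquad K_k(i,\cdot)\sim Di(\varphi(i,\cdot)),\quad k=0,1,\dots,$$
and consider the Markov chain $(j_k)$ with initial law $\mu$ and transition matrices $K_k$. By [2, Proposition 1] and induction, the random distribution of each pair $(j_k,j_{k+1})$ is $Di(\varphi)$. The distribution of the whole chain thus has the hyper Dirichlet law on the path with vertices $0,1,2,\dots$

Let $G^{(n)}$ be the random distribution on $\Omega$ of the path $t\mapsto s_{j_{\lfloor t/\delta\rfloor}}$. Its mean $Q_n$ corresponds to the chain with transition matrix $\varphi/(\alpha h)$. We call the discretizations *admissible* if $Q_n\to Q$ weakly. This condition is necessary for $G^{(n)}$ to converge to a random distribution with mean $Q$, and **it is assumed from now on**, except in Proposition 4, which gives a criterion for it. Convergence in law always refers to the weak topology on probabilities on $\Omega$.

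An *$N$-sample* from a random distribution is a vector $(X^1,\dots,X^N)$ that is conditionally i.i.d. from it. By [5], an $N$-sample from $DI(\alpha Q)$ is obtained by drawing a partition $\pi$ of $\{1,\dots,N\}$ with probability
$$w(\pi)=\frac{\alpha^{|\pi|}\prod_{A\in\pi}(|A|-1)!}{\alpha(\alpha+1)\cdots(\alpha+N-1)}$$
and assigning independent $Q$-paths to its blocks.

Let $m_N$ be the law of this sample at one time. The *stratum* $\pi$ of $S^N$ consists of the points whose equal coordinates are described by $\pi$. Since $\lambda$ is diffuse,
$$\mathcal H:=L^2(m_N)=\bigoplus_\pi L^2\big(S^\pi,w(\pi)\lambda^{\otimes\pi}\big),$$
and we write $u=(u_\pi)$ accordingly. The sample is a stationary Markov process with semigroup
$$T_t=e^{-tL}=\bigoplus_\pi P_t^{\otimes\pi}.$$
Let $V_n\subset\mathcal H$ be the space of functions that are constant on products of cells, and $\Pi_n$ the orthogonal projection onto $V_n$.

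**Proposition 1** *The cells occupied at times $0,\delta,2\delta,\dots$ by an $N$-sample from $G^{(n)}$ form a stationary Markov chain. Its marginal is induced by $m_N$, and its transition operator on $V_n$ is*
$$A_n=\Pi_nT_\delta\Pi_n .$$

**Proof.** The matrices $K_k$ are i.i.d. and independent of $\mu$, so the cells form a homogeneous Markov chain. Two consecutive states form an $N$-sample from a $Di(\varphi)$ table. The same is true of the cells occupied at times $0$ and $\delta$ by a sample from $DI(\alpha Q)$. Hence the expected product of $u\in V_n$ at one step and $v\in V_n$ at the next is $\langle u,T_\delta v\rangle$. ■

**Lemma 2** *Suppose that, for every $N$, the finite dimensional distributions of the $N$-sample from $G^{(n)}$ converge. Then $G^{(n)}$ converges in law, and the samples from the limit have the limiting finite dimensional distributions.*

**Proof.** The means $Q_n$ are tight, hence so are the laws of $G^{(n)}$. If $\Gamma$ is a limit along a subsequence, the $N$-samples converge in $\Omega^N$ to those of $\Gamma$. Since $E\Gamma=Q$ has no fixed discontinuities, the hypothesis determines $E\Gamma^{\otimes N}$ for all $N$. These measures determine the law of $\Gamma$. ■

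**Theorem 3** *Suppose that two independent $Q$-paths satisfy $\inf_{s\le t}\operatorname{dist}(\omega_s,\omega'_s)>0$ a.s., for every $t$. Then $G^{(n)}$ converges in law to $DI(\alpha Q)$.*

**Proof.** Independent $Q$-paths have no common jumps. Therefore a pair of independent $Q_n$-paths converges in the Skorokhod space of $S^2$. The above infimum is a.s. continuous there, so the probability $p_n(t)$ that the pair meets by time $t$ tends to zero.

Generate the initial cells of an $N$-sample by drawing $\pi$ from $w$ and giving independent uniform cells to the blocks. Choose a representative in each block. Until two representatives meet, they use different rows of the matrices $K_k$, so they move as independent $Q_n$-paths. Moreover, by stationarity,
$$P(X^i_0=X^l_0,\ X^i_t\ne X^l_t)=P(X^i_0\ne X^l_0,\ X^i_t=X^l_t)\le p_n(t).$$
Thus, at any finite set of times, each path agrees with its representative with probability tending to one. Lemma 2 applies. ■

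We shall follow two classes of examples.

**(L)** $Q$ is a symmetric Lévy process on $\mathbb R^d/\mathbb Z^d$, with $\lambda$ the Lebesgue measure and $E\,e^{2\pi ik\cdot(\omega_t-\omega_0)}=e^{-t\psi(k)}$. We put $\Sigma=\sum_{k\in\mathbb Z^d}(1+\psi(k))^{-1}$. Since $\psi(k)=O(|k|^2)$, $\Sigma<\infty$ forces $d=1$.

**(D)** $Q$ is the reflecting diffusion on $[0,1]$ in natural scale with speed measure $\lambda$. Its Dirichlet form is $\frac12\int f'(x)^2dx$ on $H^1[0,1]$.

**Proposition 4** *Suppose that $P_t$ is Feller, and that $\delta^{-1}\|f-\Pi_nf\|^2_{L^2(\lambda)}\to0$ for all $f$ in a core of its generator $\mathcal G$ on $C(S)$. Then the discretizations are admissible. This holds in (L) if $\varepsilon_n^2/\delta_n\to0$, and in (D) if the cells are intervals and $h_n\varepsilon_n/\delta_n\to0$.*

**Proof.** Let $Y$ start from $\lambda$ and follow $P_t$, except that at each time $k\delta$ it is redrawn from $\lambda$ conditioned on its current cell. Its marginals are $\lambda$, and its cells at these times form the chain defining $Q_n$. With $\tilde f=f-\Pi_nf$, the sum of the jumps of $f(Y)$ due to redrawing is
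$$J_t=\sum_{0<k\delta\le t}\tilde f(Y_{k\delta})-\sum_{0<k\delta\le t}\tilde f(Y_{k\delta-}).$$
The first sum consists of forward martingale differences, and the second of backward ones. By Doob's inequality,
$$E\sup_{s\le t}J_s^2=O(t\delta^{-1}\|\tilde f\|^2)\to0 .$$
Also, $f(Y_t)-J_t-\int_0^t\mathcal Gf(Y_s)\,ds$ is a martingale. The convergence theorem for approximate solutions of a martingale problem [9, Corollary 4.8.6] shows that $Y$ converges in law to $Q$. Sampling at step $\delta$ and moving within cells do not change the limit.

In (L), trigonometric polynomials form a core, and they satisfy $\|\tilde f\|=O(\varepsilon_n)$. In (D), $\|\tilde f\|^2\le h_n\varepsilon_n\int f'^2$. ■

In particular, both on the circle and in (D), every value of $\lim h/\delta$ in $[0,\infty]$ is attained by admissible partitions into intervals.

## 3 The limit when the ratio of the meshes is finite

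Let $F_r$ be the domain of the Dirichlet form of $P_t^{\otimes r}$. Its squared Hilbert norm is the form plus the squared $L^2$ norm. We write $F=F_1$. In this section and the next we assume:

**(E)** *The elements of $F$ have continuous versions, and the unit ball of $F$ is uniformly bounded and equicontinuous.*

Let $\eta(\varepsilon)$ be the common modulus of continuity. By the Cauchy–Schwarz inequality, (E) holds in (D), and in (L) when $\Sigma<\infty$. Under (E) the space $F$ has a basis of eigenfunctions. Hence finite sums of products of functions from any dense subset of $F$ are dense in $F_r$.

Write $g\in F_r$ as $g(x,y,z)$, with $z\in S^{r-2}$. Then
$$\int\|g(\cdot,y,z)\|_F^2\,d\lambda^{\otimes(r-1)}\le\|g\|_{F_r}^2 .$$
Using the version that is continuous in $x$, we may therefore define the *trace* $\gamma g(y,z)=g(y,y,z)$. The operator $\gamma:F_r\to L^2(\lambda^{\otimes(r-1)})$ is bounded and commutes with maxima and minima. Exchanging the roles of $x$ and $y$ does not change it, as one checks on products. Furthermore, the averages
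$$M_ng(y,z)=\frac1h\int_{C(y)}g(x,y,z)\,\lambda(dx)$$
satisfy
$$\|M_ng-\gamma g\|_{L^2}\le\eta(\varepsilon_n)\|g\|_{F_r}.\tag{1}$$

Fix $N$. Let $\mathcal E$ be the form of $T_t$, with domain $\mathbb F=\bigoplus_\pi F_{|\pi|}$ and norm $\|u\|_{\mathbb F}^2=\|u\|^2+\mathcal E(u)$. A *merger* $\beta$ is a partition $\pi$ together with an unordered pair $\{A,B\}$ of its blocks. We denote by $\sigma$ the partition in which $A$ and $B$ are joined. Taking the trace in the variables $x_A,x_B$, we put
$$D_\beta u=\gamma u_\pi-u_\sigma,\qquad \|Du\|^2=\sum_\beta w(\pi)\,\|D_\beta u\|^2_{L^2(\lambda^{\otimes\sigma})}.$$
The operator $D$ is bounded on $\mathbb F$, and it vanishes on products $f_1(x_1)\cdots f_N(x_N)$ with $f_i\in F$. Thus
$$\mathcal E^c(u)=\mathcal E(u)+c\,\|Du\|^2,\qquad 0\le c\le\infty,\tag{2}$$
is a closed and densely defined form. Its domain is $\mathbb F$ for $c<\infty$ and $\ker D$ for $c=\infty$, and we set it equal to $+\infty$ elsewhere. Let $T^c_t$ be its semigroup.

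For $c<\infty$, formula (2) has the following reading, which the proofs do not use. The blocks move independently. A block splits into two given parts of sizes $a$ and $b$ at rate
$$c\,\frac{w(\pi)}{w(\sigma)}=c\alpha\,\frac{(a-1)!\,(b-1)!}{(a+b-1)!},$$
and two blocks merge at rate $c$ per unit of their collision local time.

To approximate (2), define on $\mathcal H$
$$\langle u,v\rangle_n=\langle u,v\rangle+\delta^{-1}\langle u,(I-T_\delta)v\rangle,\qquad \mathcal E_n(u)=\|u\|_n^2-\|u\|^2 .$$
The spectral theorem gives $\mathcal E_n(u)\le\delta^{-1}\|u\|^2$. For $u\in\mathbb F$ it gives $\|u\|_n\le\|u\|_{\mathbb F}$ and $\|u\|_n\to\|u\|_{\mathbb F}$. We shall also use the implication
$$u\in\mathbb F,\quad \|a_n\|\to0,\quad\sup_n\|a_n\|_n<\infty\quad\Longrightarrow\quad\langle u,a_n\rangle_n\to0 .\tag{3}$$
It is clear for $u$ in the domain of $L$, and it extends to $\mathbb F$ by density.

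The resolvent of the form $\mathcal E_n$ restricted to $V_n$ is
$$U_n=\big(I+\delta^{-1}(I-A_n)\big)^{-1}\Pi_n=\sum_{k\ge0}\delta(1+\delta)^{-k-1}A_n^k\Pi_n .\tag{4}$$

**Lemma 5** *Suppose that the two-time distributions of the $N$-sample from $G^{(n)}$ converge to those of the $N$-sample from $DI(\alpha Q)$, as they do for $N=1$. For $g\in C(S^N)$ put $u=(I+L)^{-1}g$ and $u_n=U_ng$. Then $|u_n|\le\sup|g|$ and $\|u_n-u\|_n\to0$.*

**Proof.** The bound follows from (4). By (4), the hypothesis and dominated convergence,
$$\|u_n\|_n^2=\langle g,u_n\rangle\to\int_0^\infty e^{-t}\langle g,T_tg\rangle\,dt=\langle g,u\rangle=\|u\|_{\mathbb F}^2 .$$
Since $u+\delta^{-1}(I-T_\delta)u\to g$ in $\mathcal H$, we have $\langle u_n,u\rangle_n=\langle u_n,g\rangle+o(1)$. Thus $\|u_n\|_n^2$, $\langle u_n,u\rangle_n$ and $\|u\|_n^2$ have the same limit. ■

**Lemma 6** *Let $h/\delta\to c\in[0,\infty]$. If $u_n\in V_n$ converges weakly to $u$ in $\mathcal H$, then $\liminf\mathcal E_n(u_n)\ge\mathcal E^c(u)$.*

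**Proof.** Passing to a subsequence, we may suppose that $\mathcal E_n(u_n)$ has a finite limit. Put $v_n=(I+\delta L)^{-1}u_n$ and $r_n=u_n-v_n$. From $1-e^{-s}\ge s/(1+s)$ and the spectral theorem,
$$\mathcal E_n(u_n)\ge\mathcal E(v_n)+\delta^{-1}\|r_n\|^2 .\tag{5}$$
Hence $r_n\to0$ in $\mathcal H$ and $v_n\to u$ weakly in $\mathbb F$. In particular $\liminf\mathcal E(v_n)\ge\mathcal E(u)$.

Fix a merger $\beta$, and use the coordinates $x=x_A$, $y=x_B$, $z$ on $S^\pi$. Since $u_n$ depends only on the cells, $M_nu_{n,\pi}=u_{n,\sigma}$. By (1),
$$M_nr_{n,\pi}=u_{n,\sigma}-M_nv_{n,\pi}\longrightarrow-D_\beta u\quad\text{weakly in }L^2(\lambda^{\otimes\sigma}).$$
Let $O_n\subset S^\sigma$ be the set where all coordinates lie in different cells. Its measure tends to one, so $1_{O_n}M_nr_{n,\pi}$ has the same weak limit.

For fixed $\pi$, the sets
$$Z_\beta=\{(x,y,z):\ (y,z)\in O_n,\ x\in C(y)\}\subset S^\pi$$
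are disjoint as $\{A,B\}$ varies. The Cauchy–Schwarz inequality in $x$ gives
$$\delta^{-1}\|r_n\|^2\ge\frac h\delta\sum_\beta w(\pi)\,\|1_{O_n}M_nr_{n,\pi}\|^2_{L^2(\lambda^{\otimes\sigma})}.$$
The lower limit of the right side is at least $c\|Du\|^2$. The claim follows from (5). ■

**Lemma 7** *Let $h/\delta\to c<\infty$. For every $u\in\mathbb F$ there are $u_n\in V_n$ with $u_n\to u$ in $\mathcal H$ and $\limsup\mathcal E_n(u_n)\le\mathcal E^c(u)$.*

**Proof.** The resolvents of continuous functions are dense in $F$, and $\mathcal E^c$ is continuous on $\mathbb F$. By a diagonal argument, we may suppose that each $u_\pi$ is a finite sum of products of such resolvents.

Replace each factor by its approximation from Lemma 5 with $N=1$, and call the result $u^n$. The functions $u^n_\pi$ are uniformly bounded and constant on products of cells. For $0\le s_i\le 1$ we have $1-\prod s_i\le\sum(1-s_i)$, so the norm $\|\cdot\|_n$ of a tensor product is at most the product of the norms. Therefore $\|u^n-u\|_n\to0$.

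The function $u^n$ need not belong to $V_n$, because a product of cells may meet several strata. For $x\in S^N$, let $\tau$ be the partition that records which coordinates share a cell. Define $u_n(x)$ as the value of $u^n_\tau$ on the cells occupied by the blocks of $\tau$. Then $u_n\in V_n$, and $r_n=u_n-u^n$ is uniformly bounded.

On the stratum $\pi$, $r_n$ vanishes if all blocks occupy different cells. On $Z_\beta$ it equals
$$u^n_\sigma(y,z)-u^n_\pi(y,y,z).$$
This expression tends to $-D_\beta u$ in $L^2(\lambda^{\otimes\sigma})$, since the factors converge boundedly in measure. The rest of the stratum has measure $O(h^2)$. Consequently
$$h^{-1}\|r_n\|^2\to\|Du\|^2,\qquad\limsup\mathcal E_n(r_n)\le c\|Du\|^2 .$$
By (3), $\langle u,r_n\rangle_n\to0$. Since $\|u_n-(u+r_n)\|_n\to0$, we obtain $\limsup\|u_n\|_n^2\le\|u\|^2_{\mathbb F}+c\|Du\|^2$. ■

**Theorem 8** *Assume (E), and let the discretizations be admissible with $h_n/\delta_n\to c<\infty$. Then $G^{(n)}$ converges in law to a random distribution $\Gamma$ on $\Omega$. For every $N$, the $N$-sample from $\Gamma$ is a stationary Markov process with marginal $m_N$ and Dirichlet form (2). The law of $\Gamma$ depends only on $\alpha$, $Q$ and $c$, and for $c=0$ it is $DI(\alpha Q)$.*

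**Proof.** Extend the restriction of $\mathcal E_n$ to $V_n$ by $+\infty$. Lemmas 6 and 7 say that these closed forms converge to $\mathcal E^c$ in the sense of Mosco. This implies strong convergence of the resolvents, even for forms that are not densely defined [17, Theorem 2.4.1]. Thus $U_n$ converges strongly to the resolvent $U$ of $\mathcal E^c$.

The spectrum of $A_n$ lies in $[0,1]$, and $|a^k-e^{-k(1-a)}|\le1/k$ on this interval. Let $\Phi_t(s)=e^{t-t/s}$, with $\Phi_t(0)=0$. Then
$$\|A_n^k\Pi_n-\Phi_{k\delta}(U_n)\|\le1/k .$$
If $k_n\delta_n\to t>0$, the continuous functions $\Phi_{k_n\delta_n}$ converge uniformly on $[0,1]$ to $\Phi_t$. Therefore
$$A_n^{k_n}\Pi_n\to\Phi_t(U)=T^c_t\quad\text{strongly.}\tag{6}$$

Take $t_0<\dots<t_l$ and $g_0,\dots,g_l\in C(S^N)$. The step functions obtained by evaluating $g_i$ at the points $s_j$ converge uniformly to $g_i$. By Proposition 1 and (6), the $N$-sample $X$ from $G^{(n)}$ satisfies
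$$E\prod_ig_i(X_{t_i})\to\big\langle1,\ g_0T^c_{t_1-t_0}g_1\cdots T^c_{t_l-t_{l-1}}g_l\big\rangle .$$
Lemma 2 completes the proof. For $c=0$ we have $T^0_t=T_t$. ■

We denote the limit law by $HDI_c(\alpha Q)$.

**Corollary 9** *Under (E), and for admissible discretizations, $G^{(n)}$ converges in law to $DI(\alpha Q)$ if and only if $h_n/\delta_n\to0$.*

**Proof.** Sufficiency is part of Theorem 8. Suppose that the convergence holds and that $h/\delta\to c\in(0,\infty]$ along a subsequence. Apply Lemmas 5 and 6 with $N=2$. For $u=(I+L)^{-1}g$ with $g$ continuous, they give $\mathcal E(u)\ge\mathcal E^c(u)$, hence $Du=0$. Such functions are dense in $\mathbb F$, so $D=0$. But $D$ does not vanish on the indicator of the diagonal. ■

## 4 The limit when the ratio of the meshes diverges

For $c=\infty$, Lemma 6 still applies, and we need to approximate the elements of $\ker D$. Let
$$\mathcal L_0=\{u\in\mathbb F:\ \|u_n-u\|_n\to0\ \text{ for some }u_n\in V_n\}.$$
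This is a closed subspace of $\mathbb F$. By Lemma 5 and density, it contains the functions $f(x_i)$ with $f\in F$. The next lemma is a variant of Ancona's theorem on the continuity of contractions [1].

**Lemma 10** *$\mathcal L_0$ is a lattice.*

**Proof.** Let $u_n\in V_n$ and $\|u_n-u\|_n\to0$. We show that $\|u_n^+-u^+\|_n\to0$. Since $T_\delta$ is Markovian, taking maxima and minima preserves boundedness in $\|\cdot\|_n$. If $a,b\ge0$ and $ab=0$, then
$$\langle a,b\rangle_n=-\delta^{-1}\langle a,T_\delta b\rangle ,$$
which is nonpositive and decreasing in $a$ and $b$.

Put $a_n=u_n^+\wedge u^+$ and $b_n=u_n^-\wedge u^-$. Then
$$\langle u_n^+,u_n^-\rangle_n\le\langle a_n,b_n\rangle_n,\qquad\langle u^+-a_n,\ u^--b_n\rangle_n\le0 .$$
Expanding the second inequality and using (3), we get $\langle u_n^+,u_n^-\rangle_n\le\langle u^+,u^-\rangle_n+o(1)$. By (3) again, $\langle u_n^+-u^+,\ u_n^--u^-\rangle_n\le o(1)$. Hence
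$$\|u_n^+-u^+\|_n^2+\|u_n^--u^-\|_n^2\le\|u_n-u\|_n^2+o(1)\to0 .\qquad■$$

**Lemma 11** *Let $Q$ be in (D), or in (L) with $\Sigma<\infty$. If a closed vector sublattice $\mathcal L$ of $\mathbb F$ contains $f(x_i)$ for all $f\in F$ and $i\le N$, then $\mathcal L\supset\ker D$.*

**Proof.** The space $\ker D$ is itself such a sublattice, so we may suppose that $\mathcal L\subset\ker D$. Being weakly closed, $\mathcal L$ contains the $\mathcal H$-limit of any of its sequences that is bounded in $\mathbb F$. Approximating $s^2$ by piecewise linear functions shows that $\mathcal L$ contains the squares of its bounded elements. It therefore contains all products $\prod f_i(x_i)$ with $f_i\in F$.

For $g\in F_r$ and distinct indices $a=(a_1,\dots,a_r)$, define $g[a]\in\mathbb F$ as follows. It equals $g(x_{a_1},\dots,x_{a_r})$ on the strata where these indices lie in different blocks, and zero on the others. Then $\|g[a]\|_{\mathbb F}\le\|g\|_{F_r}$.

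*Step 1.* There is a function $\rho\in F_2$, positive off the diagonal, such that $\gamma\rho=0$, $\rho[i,j]\in\mathcal L$ for all $i\ne j$, and
$$\langle\rho,g\rangle_{F_2}\ge0\qquad\text{whenever }g\ge0\text{ and }\gamma g=0 .\tag{7}$$

In (D) take $\rho=|x-y|$. Then $\rho[i,j]=|x_i-x_j|\in\mathcal L$. The contribution of the variable $x$ to the form in (7) is
$$\tfrac12\int\big(g(0,y)+g(1,y)-2\gamma g(y)\big)\lambda(dy)\ge0,$$
and that of $y$ is similar.

In (L) take
$$\rho(x,y)=\sum_{k\in\mathbb Z}\frac{1-\cos2\pi k(x-y)}{1+2\psi(k)} .$$
The series converges in $F_2$. Its partial sums are sums of products and vanish on the diagonal, so $\gamma\rho=0$ and $\rho[i,j]\in\mathcal L$. Fourier expansion gives
$$\langle\rho,g\rangle_{F_2}=\Big(\sum_k\frac1{1+2\psi(k)}\Big)\int g\,d\lambda^{\otimes2}-\int\gamma g\,d\lambda ,$$
which proves (7).

*Step 2.* If $f\in F_r$ is nonnegative and all its traces vanish, then $f[a]\in\mathcal L$.

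This is clear for $r=1$, so let $r\ge2$. Write $\rho_{pq}=\rho(x_p,x_q)$, and for $M>0$ put $g=(f-M\rho_{pq})^+$. The trace of $g$ on $x_p=x_q$ is zero. Integrating out the other variables and using (7) gives $\langle\rho_{pq},g\rangle_{F_r}\ge0$. Since $\langle v,v^+\rangle_{F_r}\ge\|v^+\|^2_{F_r}$ for all $v$, it follows that $\langle f,g\rangle_{F_r}\ge\|g\|_{F_r}^2$. Thus
$$\|f\wedge M\rho_{pq}\|_{F_r}=\|f-g\|_{F_r}\le\|f\|_{F_r}.$$
The function $f\wedge M\rho_{pq}$ again satisfies the hypotheses on $f$. Repeating the argument for all pairs, with $\rho_*=\min_{p<q}\rho_{pq}$, we get
$$\|f\wedge M\rho_*\|_{F_r}\le\|f\|_{F_r}.\tag{8}$$

Let $f_m\to f$ in $F_r$, where each $f_m$ is a finite sum of products. Then
$$(|f_m|\wedge M\rho_*)[a]=|f_m(x_{a_1},\dots,x_{a_r})|\wedge\min_{p<q}M\rho[a_p,a_q]\in\mathcal L .$$
These functions are bounded in $\mathbb F$ as $m\to\infty$, so $(f\wedge M\rho_*)[a]\in\mathcal L$. Letting $M\to\infty$ and using (8) gives $f[a]\in\mathcal L$.

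*Step 3.* We prove by downward induction on $r$ that $u\in\mathcal L$ whenever $u\in\ker D$ vanishes on all strata with fewer than $r$ blocks. The case $r=N+1$ is trivial, and the case $r=1$ is the lemma. Treating $u^+$ and $u^-$ separately, we may assume $u\ge0$.

If $|\pi|=r$, all the traces of $u_\pi$ vanish. By Step 2,
$$g^\pi=\min_a u_\pi[a]\in\mathcal L,$$
where $a$ ranges over all choices of one index from each block of $\pi$. On the stratum $\pi$, the function $g^\pi$ equals $u_\pi$.

Any other partition with at most $r$ blocks has a block meeting two blocks of $\pi$. On its stratum some $u_\pi[a]$ is zero, and hence so is $g^\pi$. Therefore $u-\sum_{|\pi|=r}g^\pi\in\ker D$ vanishes on all strata with at most $r$ blocks, and the induction hypothesis applies. ■

**Theorem 12** *Let $Q$ be in (D), or in (L) with $\Sigma<\infty$. Let the discretizations be admissible with $h_n/\delta_n\to\infty$. Then $G^{(n)}$ converges in law to a random distribution $\Gamma$, whose $N$-samples are stationary Markov processes with marginal $m_N$ and form $\mathcal E^\infty$.*

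*In case (L), the marginal of $\Gamma$ at times $0<t_1<\dots<t_l$ has the law of*
$$\mu(dx_0)K_{0,t_1}(x_0,dx_1)\cdots K_{t_{l-1},t_l}(x_{l-1},dx_l),\tag{9}$$
*where $K$ is the sticky flow of [16] with exponent $\psi$ and parameter $1/(1+\alpha)$, and $\mu\sim DI(\alpha\lambda)$ is independent of $K$.*

**Proof.** By Lemmas 10 and 11, $\ker D\subset\mathcal L_0$. This gives the conclusion of Lemma 7 for $c=\infty$, and the proof of Theorem 8 applies unchanged.

The sticky flow is defined in [16, Section 3] by requiring that $E K_{0,t}^{\otimes N}$ be the semigroup of the closure of $\mathcal E$ on $C^1(S^N)$. The domain of this Dirichlet form is a closed sublattice of $\mathbb F$. It is contained in $\ker D$ and contains the functions $f(x_i)$, so it equals $\ker D$ by Lemma 11. Since the flow has independent increments, (9) has the same moment measures as the marginal of $\Gamma$. ■

We denote this law by $HDI_\infty(\alpha Q)$.

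## 5 Properties of the limit laws

Let $\Gamma\sim HDI_c(\alpha Q)$ be one of the limits in Theorems 8 and 12, and let $X^1,X^2,\dots$ be conditionally i.i.d. from $\Gamma$. We write $\Gamma_t$, $\Gamma_{\le t}$ and $\Gamma_{\ge t}$ for its marginals at time $t$, up to time $t$, and from time $t$ on.

**Proposition 13** *For each fixed $t$:*

i) *$\Gamma_t\sim DI(\alpha\lambda)$;*

ii) *with probability one, the past and the future are independent under $\Gamma$, given the position at time $t$;*

iii) *$\Gamma_{\le t}\perp\Gamma_{\ge t}\mid\Gamma_t$.*

**Proof.** Statement i) holds because the moment measures of $\Gamma_t$ are the $m_N$.

The operators $A_n$ commute with permutations of the coordinates and with the addition of dummy variables. By (6), so do the operators $T^c_t$. Let $b$ be a bounded functional of the future of $X^1,\dots,X^k$. For every $N\ge k$, its conditional expectation given the past of $X^1,\dots,X^N$ is then $\Psi_b(X^1_t,\dots,X^k_t)$. Here $\Psi_b$ does not depend on $N$, and $b\mapsto\Psi_b$ commutes with permutations.

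For ii), let $a$ and $b$ be bounded functionals of the past and of the future of one path. For an atom $x$ of $\Gamma_t$, put
$$Z(x)=\iint a(\omega)\big(b(\omega)-b(\omega')\big)1_{\{\omega_t=\omega'_t=x\}}\,\Gamma(d\omega)\,\Gamma(d\omega').$$
Then
$$E\sum_xZ(x)^2=E\Big[a(X^1)a(X^3)\big(b(X^1)-b(X^2)\big)\big(b(X^3)-b(X^4)\big);\ X^1_t=\dots=X^4_t\Big].$$
The product of the two differences changes sign when $1$ and $2$ are exchanged. Its conditional expectation given the past therefore vanishes on $\{X^1_t=X^2_t\}$. Hence $Z=0$ a.s. Since $\Gamma_t$ is purely atomic, letting $a$ and $b$ range over countable determining classes proves ii).

For iii), take past functionals $a_1,\dots,a_l$ and future functionals $b_1,\dots,b_k$, and let $b=\prod_i b_i(X^i)$. Evaluating $a_j$ on $X^{k+j}$, we find
$$E\Big[\prod_i\Gamma(b_i)\prod_j\Gamma(a_j)\Big]=E\Big[\Gamma_t^{\otimes k}(\Psi_b)\prod_j\Gamma(a_j)\Big].$$
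Thus the conditional moments of $\Gamma_{\ge t}$ given $\Gamma_{\le t}$ depend only on $\Gamma_t$. ■

All the limit laws are therefore hyper Markov, with the same mean and the same one-time marginal laws. They are distinguished by their atoms. For $t>0$, let $W$ be the mass that $\Gamma_{\le t}$ gives to the restriction of $X^1$ to $[0,t]$. Put $H_k=1+\frac12+\dots+\frac1k$.

**Proposition 14** *If $c<\infty$, then $\Gamma_{\le t}$ is a.s. purely atomic, and*
$$E\,W^k=\frac{k!}{(\alpha+1)\cdots(\alpha+k)}\;e^{-c\alpha tH_k},\qquad k\ge1 .\tag{10}$$
*If $c=\infty$, then $\Gamma_{\le t}$ is a.s. diffuse. In particular the laws $HDI_c(\alpha Q)$ are distinct, and $\Gamma$ is a Dirichlet process only for $c=0$.*

**Proof.** Take $N=k+1$. Let $\Delta$ be the stratum with one block, and $\Pi$ the operator of multiplication by $1_\Delta$. By right continuity,
$$EW^k=P(X^1=\dots=X^N\text{ on }[0,t])=\lim_{j\to\infty}\big\langle1_\Delta,\ (T^c_{t2^{-j}}\Pi)^{2^j}1_\Delta\big\rangle .$$
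Kato's product formula [14] states that $(T^c_{t/m}\Pi)^m$ converges strongly to the semigroup of the restriction of $\mathcal E^c$ to the range of $\Pi$. This semigroup is taken to be zero on the orthogonal complement of the restricted domain.

For $u$ supported on $\Delta$, only the mergers with $\sigma=\Delta$ contribute to $Du$. Their weights satisfy
$$\sum_{|\pi|=2}\frac{w(\pi)}{w(\Delta)}=\frac\alpha2\sum_{a=1}^k\frac{k+1}{a(k+1-a)}=\alpha H_k .$$
So the restricted form is $\mathcal E(u)+c\alpha H_k\|u\|^2$. For $c<\infty$ its semigroup is $e^{-c\alpha tH_k}P_t$, and (10) follows from the value of $w(\Delta)$. For $c=\infty$ the restricted domain is $\{0\}$, so $W=0$ a.s.

The numbers (10) are the moments of $Be^{-\xi}$, where $B\sim Beta(1,\alpha)$, and $\xi\ge0$ is an independent, finite, infinitely divisible variable with
$$Ee^{-s\xi}=\exp\Big\{-c\alpha t\int_0^1\frac{1-u^s}{1-u}\,du\Big\},\qquad s>-1 .\tag{11}$$
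Hence $W>0$ a.s. for $c<\infty$, so $\Gamma_{\le t}$ is purely atomic.

The value of $EW$ determines $c$. Finally, if $\Gamma$ is a Dirichlet process, its mean and Proposition 13 i) force its parameter measure to be $\alpha Q$. ■

**Corollary 15** *Let $0<c<\infty$, and let $R_N$ be the number of distinct restrictions of $X^1,\dots,X^N$ to $[0,t]$. Then*
$$\log E R_N\sim2\sqrt{c\alpha t\log N}\qquad\text{as }N\to\infty .$$

**Proof.** Put $\kappa=c\alpha t$ and $\nu(dx)=e^xP(-\log W\in dx)$. We have $EB^{s-1}\sim\alpha/s$ as $s\downarrow0$. Together with (11), this gives
$$\log\int e^{-sx}\nu(dx)=\log EW^{s-1}\sim\kappa/s .$$
By Kohlbecker's Tauberian theorem [4, Theorem 4.12.1], this is equivalent to $\log\nu[0,x]\sim2\sqrt{\kappa x}$ as $x\to\infty$.

Since $\Gamma_{\le t}$ is purely atomic, $ER_N=E[(1-(1-W)^N)/W]$. Thus, for $0<s\le1$,
$$(1-e^{-1})\,\nu[0,\log N]\le ER_N\le N^sEW^{s-1}.$$
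Take $s=\sqrt{\kappa/\log N}$. ■

Before the limit, the transition matrices are independent of the initial distribution. Formula (9) shows that this survives for the sticky flow. For finite $c$ it does not.

**Proposition 16** *Let $c<\infty$ and $t>0$. The marginal of $\Gamma$ at times $0$ and $t$ does not have the law of $\mu(dx)K(x,dy)$ for any jointly measurable random kernel $K$ independent of $\mu$.*

**Proof.** Suppose that it does, and take $N=2$. For $f,g\in C(S)$, the function $u=T^c_t(f\otimes g)\in\mathbb F$ satisfies
$$u(x,y)=E[Kf(x)Kg(y)]\qquad m_2\text{-a.e.}$$
Let $\pi$ be the partition with two blocks and $\sigma$ the one with one block. Cell averages converge in $L^2(\lambda)$, so
$$M_nu_\pi=E[(\Pi_nKf)\,Kg]\longrightarrow E[Kf\,Kg]=u_\sigma\qquad\text{in }L^1(\lambda).$$
By (1), $Du=0$. The products $f\otimes g$ span a dense subspace of $\mathcal H$, and $T^c_t$ is bounded from $\mathcal H$ to $\mathbb F$. Hence $DT^c_t=0$. The range of $T_t^c$ is dense in the domain of $\mathcal E^c$, which is $\mathbb F$. This gives $D=0$, which is false. ■

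For Lévy processes these results cover every possibility.

**Theorem 17** *Let $Q$ be a stationary symmetric Lévy process on $\mathbb R^d/\mathbb Z^d$ with exponent $\psi$. Consider any admissible discretizations into cells of equal mass.*

i) *If $\sum_k(1+\psi(k))^{-1}=\infty$, then $G^{(n)}$ converges in law to $DI(\alpha Q)$.*

ii) *If the sum is finite, then $G^{(n)}$ converges in law if and only if $h_n/\delta_n$ has a limit $c\in[0,\infty]$. The limit law is $HDI_c(\alpha Q)$. These laws are distinct, and each of them is attained by regular grids.*

**Proof.** In case i), the difference of two independent paths is a stationary Lévy process with exponent $2\psi$. Put
$$z_m=\sum_{|k|\le m}\frac1{1+2\psi(k)},\qquad f_m(x)=\frac1{z_m}\sum_{|k|\le m}\frac{e^{2\pi ik\cdot x}}{1+2\psi(k)} .$$
Then $f_m(0)=1$, and the squared Dirichlet norm of $f_m$ for the difference process is $1/z_m\to0$. So the origin has open neighborhoods $\{f_m>1/2\}$ of arbitrarily small capacity.

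For a stationary symmetric process, the capacity of an open set equals $Ee^{-\zeta}$, where $\zeta$ is the hitting time of the set [11, Section 4.2]. The difference therefore stays away from the origin on every bounded time interval, and Theorem 3 applies.

In case ii), apply Theorems 8 and 12 along subsequences on which $h_n/\delta_n$ converges in $[0,\infty]$. The limits are distinct by Proposition 14, and all of them occur by Proposition 4. ■
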